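\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}

\DeclareMathOperator{\col}{col}
\DeclareMathOperator{\vc}{vc}
\DeclareMathOperator{\fvn}{fvn}
\DeclareMathOperator{\tw}{tw}
\DeclareMathOperator{\cw}{cw}
\DeclareMathOperator{\pw}{pw}
\DeclareMathOperator{\td}{td}
\DeclareMathOperator{\vi}{vi}
\newcommand{\gfm}{\textsc{Generalized Fair Matching}}
\newcommand{\fm}[1]{$#1$-\textsc{Fair Matching}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\prob}[3]{\begin{center}\fbox{\begin{minipage}{.94\textwidth}
\textsc{#1}\\[2pt]\textbf{Input:} #2\\ \textbf{Question:} #3
\end{minipage}}\end{center}}
\newcommand{\step}[1]{\par\smallskip\noindent\textbf{#1}\ }

\title{Sharp Structural Thresholds for Fair Many-to-One Matchings}
\author{Claude}
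\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Let $G=(U\cup V,E)$ be an $n$-vertex bipartite graph in which $U$ is colored with $c$ colors. An $\ell$-fair matching assigns each vertex of $U$ to a neighbor so that, at every vertex of $V$, the counts of any two colors differ by at most $\ell$. Javadi and Shokouhi showed that, with vertex-dependent thresholds, finding such a matching is W[1]-hard for feedback vertex number and tree-depth together. We prove NP-completeness at the smallest possible values of these parameters. For every fixed $\ell\ge1$, with $c$ part of the input, the problem is NP-complete on graphs with feedback vertex number one, tree-depth three and degree at most two in $U$. For $\ell=0$ the first two values are two and four. Lowering any one of these bounds makes the problem polynomial.

For every fixed $c\ge3$ and $\ell\ge0$, we prove W[1]-hardness for feedback vertex number and path-width together. Under SETH, we determine the optimal exponent of $n$ to within one for each fixed feedback vertex number $k\ge2$. Under ETH, the optimal dependence on the tree-depth $\td$ is $2^{c^{(1+o(1))\td}}$. With $c$ part of the input, the problem is also FPT for vertex integrity, and it has no polynomial kernel for vertex cover number unless $\mathrm{NP}\subseteq\mathrm{coNP}/\mathrm{poly}$.
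\end{abstract}

\section{Introduction}

In a bipartite graph $G$ with sides $U$ and $V$, a left-perfect many-to-one matching chooses one neighbor for every vertex of $U$. Suppose that each vertex of $U$ carries one of $c$ colors. The Max-Min fairness criterion asks that, at each $v\in V$, the most frequent color exceeds the least frequent one by at most a given threshold. One may think of $U$ as students, of $V$ as schools, and of the colors as groups that every school should admit in nearly equal numbers. We write \fm{\ell} for the problem in which all thresholds equal $\ell$, and \gfm\ when each vertex has its own threshold.

Boehmer and Koana~\cite{BK} showed that the problem with a common threshold is polynomial for two colors, NP-hard for three, and FPT with respect to $|V|$. Javadi and Shokouhi~\cite{JS} studied structural parameters such as the feedback vertex number ($\fvn$), tree-depth ($\td$), path-width ($\pw$) and treewidth ($\tw$), along with the maximum degrees $\Delta_U$ and $\Delta_V$ of the two sides. Their main theorem says that \gfm\ is W[1]-hard with respect to $(\fvn,\td)$, even if $\Delta_U=2$. They also proved W[1]-hardness for $(\pw,c,\Delta_U)$ and gave an $O^*(2^{2^{\td(c+1)}})$ algorithm. Among other questions, they asked whether the problem is in XP for treewidth, whether it is FPT for $(\fvn,c)$, and whether hardness persists with a common threshold.

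\paragraph*{Our Contributions}
Our main result (Theorem~\ref{thm:main}) replaces W[1]-hardness by NP-completeness at constant parameter values. It holds for every common threshold $\ell$, and all its constants are optimal unless $\mathrm P=\mathrm{NP}$; see Table~\ref{tab:main}. In particular, the problem is not in XP for treewidth unless $\mathrm P=\mathrm{NP}$.

\begin{table}[ht]
\centering
\begin{tabular}{l|ccccc}
 & $\fvn$ & $\td$ & $\pw$ & $\tw$ & $\Delta_U$\\ \hline
$\ell\ge1$ & 1 & 3 & 2 & 2 & 2\\
$\ell=0$ & 2 & 4 & 3 & 2 & 2
\end{tabular}
\caption{With $c$ part of the input, \fm{\ell} is NP-complete when all five upper bounds in its row hold together. It is polynomial when any one of them is lowered.}
\label{tab:main}
\end{table}

These reductions use many colors, so we next fix $c\ge3$ and $\ell\ge0$. All three lower bounds below hold with $\Delta_U\le2$.
\begin{itemize}
\item The problem is W[1]-hard with respect to $(\fvn,\pw)$ (Theorem~\ref{thm:w1}). This settles the parameter $(\fvn,c)$. It also strengthens the second hardness theorem of~\cite{JS}, where $c$ and $\Delta_U$ grow with the parameter.
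\item For fixed $k\ge2$ and $\fvn\le k$, the optimal exponent of $n$ under SETH is within one of $(c-1)k$ if $\ell\ge1$, and within one of $(c-1)(k-1)$ if $\ell=0$ (Theorems~\ref{thm:seth} and~\ref{thm:xp}).
\item Time $2^{o(c^{\td})}n^{O(1)}$ is impossible under ETH, while time $2^{O(\td\cdot c^{\td})}n^{O(1)}$ suffices (Theorems~\ref{thm:eth} and~\ref{thm:td}).
\end{itemize}
Two short arguments, for $c$ part of the input, answer further questions of~\cite{JS}. There is no polynomial kernel for the vertex cover number $\vc$ unless $\mathrm{NP}\subseteq\mathrm{coNP}/\mathrm{poly}$ (Theorem~\ref{thm:kernel}), and the problem is FPT for the vertex integrity $\vi$ (Theorem~\ref{thm:vi}).

\paragraph*{Related Work}
Assignment under the related margin-of-victory measure was introduced by Stoica et al.~\cite{Stoica}. For the districting version of their model, Boehmer, Koana and Niedermeier~\cite{BKN} proved NP-hardness at feedback vertex number one. There the graph expresses connectivity of districts rather than admissible assignments. Kouteck\'y, Lassota and Ligthart~\cite{KLL} recently showed that Max-Min fair matching remains FPT for $|V|$ under size constraints.

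We use several earlier ideas. Vertices that take all or none of their neighbors appear in~\cite{BK}. Chains of such vertices, and private leaves of threshold one, appear in~\cite{JS}. Splitting \textsc{Subset Sum} into digits is a known route to lower bounds for vector problems~\cite{JR,BDW}. The linear system behind Theorem~\ref{thm:eth} follows the lower bounds for integer programming of Knop, Pilipczuk and Wrochna~\cite{KPW} and Hunkenschr\"oder et al.~\cite{HKKLL}. The new step in these reductions is Lemma~\ref{lem:encode}, which lets a single vertex of $V$ check $c-1$ equations. Theorem~\ref{thm:td} applies the augmentation method of~\cite{EHK,EHKKLO} to a formulation with $c-1$ rows per vertex. For background on parameterized complexity, ETH and SETH, see~\cite{Cygan}.

\section{Preliminaries}

We write $[a,b]$ for the set of integers from $a$ to $b$, $[b]$ for $[1,b]$, and $\one$ for the all-ones vector. The notation $\tilde O$ hides polylogarithmic factors, and $O^*$ hides polynomial factors. Throughout, $G=(U\cup V,E)$ is bipartite with $n$ vertices, and no vertex of $U$ is isolated. The coloring is $\col:U\to C$, where $|C|=c\ge2$ and usually $C=[c]$. The class of color $i$ is $U_i$.

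A \emph{matching} always means a set $M\subseteq E$ with exactly one edge at each vertex of $U$. If $uv\in M$ with $v\in V$, then $v$ \emph{takes} $u$. The \emph{load} $m_i(v)$ is the number of vertices of color $i$ that $v$ takes. The vertex $v$ is \emph{$\ell$-fair} if $\max_i m_i(v)-\min_i m_i(v)\le\ell$, and $M$ is $\ell$-fair if all vertices of $V$ are.

\prob{Generalized Fair Matching}{A bipartite graph $G=(U\cup V,E)$, a coloring $\col:U\to C$, and thresholds $L:V\to\Z_{\ge0}$.}{Does some matching make every $v\in V$ $L(v)$-fair?}

\fm{\ell} is the case $L\equiv\ell$. Both problems are in NP, and both are polynomial on forests~\cite[Theorem~5]{JS}.

An \emph{elimination forest} of $G$ is a rooted forest on its vertices in which every edge of $G$ joins an ancestor to a descendant. The tree-depth is the least depth of such a forest, counted in vertices. Recall that $\tw\le\pw\le\td-1$. The vertex integrity is the minimum, over vertex sets $S$, of $|S|$ plus the order of a largest component of $G-S$. Thus $\td\le\vi$.

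A vertex of $U$ is a \emph{pendant} if it has degree one, and a \emph{link} between its neighbors if it has degree two. For $z\in V$, a matching is \emph{$z$-balanced} if every vertex of $V\setminus\{z\}$ is $0$-fair. The next lemma shows that we may leave one vertex unconstrained.

\begin{lemma}\label{lem:sink}
Let $z\in V$ and $\ell\ge0$.
\begin{enumerate}
\item[(a)] If all color classes have the same size, then every $z$-balanced matching is $0$-fair.
\item[(b)] By adding at most $c|U|+\ell|V|$ pendants, one obtains a graph that has an $\ell$-fair matching if and only if $G$ has a $z$-balanced matching.
\item[(c)] Delete $z$, give each of its neighbors a new private neighbor of threshold one, and give threshold zero to all other vertices of $V$. The result is a yes-instance of \gfm\ if and only if $G$ has a $z$-balanced matching.
\end{enumerate}
\end{lemma}

\begin{proof}
Part (a) follows from $m_i(z)=|U_i|-\sum_{v\ne z}m_i(v)$. Part (c) holds because a vertex of degree one is always $1$-fair.

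For (b), first add pendants at $z$ until all color classes have the same size. By (a), the resulting graph $G'$ has a $0$-fair matching exactly when $G$ has a $z$-balanced one. Then add $\ell$ pendants of color $1$ at every vertex of $V$. A $0$-fair matching of $G'$ extends to an $\ell$-fair matching. Conversely, consider an $\ell$-fair matching, and let $m_i(v)$ be the loads of its restriction to $G'$. Then $m_1(v)\le m_i(v)$ for all $v$ and $i$. The two sides have the same sum over $v$, so equality holds everywhere.
\end{proof}

In \textsc{Subset Sum} we are given positive integers $a_1,\dots,a_q\le T$, and we ask whether some of them sum to $T$. We need two known lower bounds. The second follows from the sparsification lemma and the textbook reduction from \textsc{3-SAT}.

\begin{theorem}[\cite{ABHS}]\label{thm:ssseth}
Assuming SETH, for every $\varepsilon>0$ there is $\delta>0$ such that \textsc{Subset Sum} cannot be solved in time $O(T^{1-\varepsilon}2^{\delta q})$.
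\end{theorem}

\begin{theorem}[see {\cite[Lemma~12]{KPW}}]\label{thm:sseth}
Assuming ETH, there is $\delta>0$ such that \textsc{Subset Sum} cannot be solved in time $O(2^{\delta N})$, where $N=q+\lceil\log_2(T+1)\rceil$.
\end{theorem}

We also use the following standard splitting into digits; see~\cite{BDW}.

\begin{lemma}\label{lem:digits}
Let $T<Q^d$, and let $A$ be the $d\times q$ matrix whose $p$-th column lists the base-$Q$ digits of $a_p$. One can list $(q+1)^{d-1}$ vectors $b\in\Z^d$ with $\|b\|_\infty\le(q+1)Q$ such that the \textsc{Subset Sum} instance has a solution if and only if $Ay=b$ for some listed $b$ and some $y\in\{0,1\}^q$.
\end{lemma}

\begin{proof}
Let $T_1,\dots,T_d$ be the digits of $T$, starting from the least significant. For all $\kappa_1,\dots,\kappa_{d-1}\in[0,q]$, with $\kappa_0=\kappa_d=0$, list the vector given by $b_j=T_j+Q\kappa_j-\kappa_{j-1}$. Since $\sum_jb_jQ^{j-1}=T$, any solution of $Ay=b$ selects numbers with sum $T$. Conversely, if a subset sums to $T$, take as $\kappa_j$ the carries of this addition. They are at most $q$.
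\end{proof}

\section{Hardness Results}

We begin with the main theorem, in which the number of colors is part of the input. We then turn to a fixed number of colors, and finally to kernels.

\begin{theorem}\label{thm:main}
\leavevmode
\begin{enumerate}
\item[(a)] For every fixed $\ell\ge1$, \fm{\ell} is NP-complete on graphs with $\fvn\le1$, $\td\le3$, $\pw\le2$, $\tw\le2$ and $\Delta_U\le2$.
\item[(b)] \fm{0} is NP-complete on graphs with $\fvn\le2$, $\td\le4$, $\pw\le3$, $\tw\le2$ and $\Delta_U\le2$.
\end{enumerate}
In both cases the problem is polynomial if one of the five bounds is lowered, even when the other four are dropped.
\end{theorem}

\begin{proof}
The last sentence is proved in Theorem~\ref{thm:poly}. For (a) we reduce from the following NP-complete problem~\cite{GJ}.

\prob{Vertex Cover}{A graph $H$ with $h$ vertices and an integer $t\in[0,h]$.}{Is there a set of at most $t$ vertices that meets every edge?}

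\step{The gate gadget.}
Let $\ell\ge1$, and let $w\in V$ have links of pairwise distinct colors, each declared \emph{light} or \emph{heavy}. We make $w$ a \emph{gate} by giving it $\ell$ pendants of every color that is not the color of one of its light links. Its load is then $0$ or $1$ in a light color, $\ell$ or $\ell+1$ in a heavy color, and $\ell$ in any other color. Fairness fails exactly when both $0$ and $\ell+1$ occur. Hence
\begin{equation}\label{eq:gate}
\text{a gate is $\ell$-fair if and only if it takes no heavy link or takes all its light links.}
\end{equation}

Put $K=h-t$. The colors are the edges of $H$ and three further colors $\mathsf b$, $\mathsf{lo}$ and $\mathsf{hi}$. The side $V$ consists of a vertex $r$ and a gate $w_a$ for each $a\in V(H)$. The gate $w_a$ is joined to $r$ by a light link of color $\mathsf b$, and by a heavy link of color $e$ for each edge $e$ at $a$. The vertex $r$ has $K$ pendants of color $\mathsf{lo}$, $K+\ell$ of color $\mathsf{hi}$, and $K+\ell-1$ of each color $e\in E(H)$.

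The colors $\mathsf{lo}$ and $\mathsf{hi}$ have no links, so $r$ is $\ell$-fair if and only if all its loads lie in $[K,K+\ell]$. Equivalently, $r$ takes between $K$ and $K+\ell$ links of color $\mathsf b$, and at most one of the two links of each color $e\in E(H)$.

\step{Proof of Sufficiency.}
If $H$ has a vertex cover of size at most $t$, then it has one, $X$, of size exactly $t$. Let $w_a$ take all its links if $a\in X$, and none otherwise. Every gate is fair by~\eqref{eq:gate}. The vertex $r$ takes exactly $K$ links of color $\mathsf b$ and at most one link of each edge color, so it is fair too.

\step{Proof of Necessity.}
Given an $\ell$-fair matching, let $X$ be the set of all $a$ such that $w_a$ takes its light link. Since $r$ takes at least $K$ light links, $|X|\le t$. For each edge $e$, some link of color $e$ is taken by the gate $w_a$ of an end $a$ of $e$. By~\eqref{eq:gate}, $a\in X$. Thus $X$ is a vertex cover.

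Every component of $G-r$ is a star or a single vertex. This gives $\fvn\le1$, $\td\le3$ and $\tw\le\pw\le2$, and proves (a).

\smallskip
For (b) we reduce from another NP-complete problem~\cite{GJ}.

\prob{Exact Cover by 3-Sets}{A set $X$ and a family $\mathcal F$ of three-element subsets of $X$.}{Does some subfamily of $\mathcal F$ partition $X$?}

The colors are the elements of $X$ and one further color $\ast$. Let $V=\{r,z\}\cup\{w_S:S\in\mathcal F\}$. The vertex $w_S$ has one link of every color. This link leads to $r$ if its color lies in $S$, and to $z$ otherwise. The vertex $r$ has one pendant, of color $\ast$.

A matching is $z$-balanced if and only if every $w_S$ takes all or none of its links and $r$ takes exactly one link of each color in $X$. The latter condition says that the sets $S$ for which $w_S$ takes nothing partition $X$. So Lemma~\ref{lem:sink}(b) gives an equivalent instance of \fm{0}.

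Deleting $r$ and $z$ leaves stars and single vertices, so $\fvn\le2$, $\td\le4$ and $\pw\le3$. The graph arises from $K_{2,|\mathcal F|}$ by duplicating edges, subdividing edges and adding pendants. Hence $\tw\le2$.
\end{proof}

For a fixed number of colors, all our reductions pass through linear systems. A \emph{block system} is a system $Ay=b$, $0\le y\le Y$, in integer variables, whose rows are partitioned into \emph{blocks} of at most $c-1$ rows. The data are integers, $Y\ge\one$, and no column $A_p$ is zero. Its \emph{weight} is
\[
\sigma=(\text{number of rows})+\|b\|_1+\sum_pY_p\|A_p\|_1 .
\]
It has \emph{depth at most $D$} if there is a rooted forest of depth at most $D$ on the blocks such that, for each column, the blocks in which it is nonzero lie on one root-to-leaf path.

\begin{lemma}\label{lem:encode}
Fix $c\ge3$ and $\ell\ge0$. Consider a block system with $k$ blocks, weight $\sigma$, depth at most $D$, and $\|A_p\|_1\le s$ for all $p$. From the list of its nonzero entries one can build each of the following in time $\tilde O(\sigma)$. Each has $c$ colors, $O(\sigma)$ vertices and $\Delta_U\le2$, and is a yes-instance if and only if the system is solvable.
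\begin{enumerate}
\item[(a)] An instance of \fm{\ell} with $\td\le D+2s+2$. If $Y=\one$, it also has $\fvn\le k+1$ and $\pw\le k+2$.
\item[(b)] If $Y=\one$: an instance of \gfm\ with thresholds in $\{0,1\}$ and $\fvn\le k$.
\item[(c)] If $Y=\one$, $\ell\ge1$ and the rows of $(A\mid b)$ sum to zero: an instance of \fm{\ell} with $\fvn\le k$.
\end{enumerate}
\end{lemma}

\begin{proof}
Give each row $\rho$ a color $i(\rho)\in[c-1]$, so that the rows of a block have distinct colors. We build a graph $G_0$ whose side $V$ consists of a vertex $z$, a \emph{hub} for each block, and a \emph{chain} for each column. The hub of a row is the hub of its block.

\step{The chain gadget.}
Fix a column $p$ and put $r=\|A_p\|_1$. Form a list $\rho_1,\dots,\rho_r$ in which each row $\rho$ occurs $|A_{\rho p}|$ times, and the rows with $A_{\rho p}<0$ come first. The chain has vertices $w_1,\dots,w_{2r}$. A \emph{bundle} is a set of $Y_p$ links with the same color and the same two neighbors. For each $t\in[r]$ add
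\begin{itemize}
\item a bundle between $w_{2t-1}$ and $w_{2t}$, of some color in $[c-1]\setminus\{i(\rho_t)\}$;
\item a bundle of color $c$ between $w_{2t}$ and $w_{2t+1}$, if $t<r$;
\item a bundle of color $i(\rho_t)$ from the hub of $\rho_t$ to $w_{2t-1}$ if $A_{\rho_tp}<0$, and to $w_{2t}$ if $A_{\rho_tp}>0$. We call it \emph{negative} or \emph{positive} accordingly.
\end{itemize}
The first item uses $c\ge3$. The bundles at a chain vertex have distinct colors. For each color still missing at a chain vertex, add a bundle of that color between it and $z$.

A chain vertex is now $0$-fair exactly when it takes the same number of links from each of its bundles. Consecutive vertices share a bundle. So the whole chain is $0$-fair if and only if, for some $y_p\in[0,Y_p]$, every odd vertex takes $y_p$ links from each of its bundles and every even vertex takes $Y_p-y_p$. Every such $y_p$ can be realized. The hubs then take $y_p$ links from each positive bundle and $Y_p-y_p$ from each negative one.

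\step{The hubs.}
Put
\[
N_\rho=\sum_pY_p\max\{0,-A_{\rho p}\},\qquad \beta_\rho=b_\rho+N_\rho .
\]
When all chains are $0$-fair, the hub of $\rho$ takes $(Ay)_\rho+N_\rho$ links of color $i(\rho)$. For a block $B$ let $K_B=\max_{\rho\in B}|\beta_\rho|$. Give its hub $K_B-\beta_\rho$ pendants of color $i(\rho)$ for each $\rho\in B$, and $K_B$ pendants of every other color. Its load in color $c$ is always $K_B$. So it is $0$-fair if and only if $(Ay)_\rho=b_\rho$ for all $\rho\in B$.

Thus $G_0$ has a $z$-balanced matching if and only if the system is solvable. It has $O(\sigma)$ vertices.

\step{Proof of (a) and (b).}
Apply parts (b) and (c) of Lemma~\ref{lem:sink}, respectively. To bound the tree-depth in (a), put $z$ at the root and arrange the hubs below it as in the forest on the blocks. Hang each chain, as a path, below the deepest hub to which it is linked. Make each vertex of $U$ a child of its deepest neighbor. This is an elimination forest of depth at most $1+D+2s+1$.

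Let $Y=\one$. In (a), deleting $z$ and the hubs leaves a forest of caterpillars, which has path-width at most one. In (b), deleting the hubs leaves a forest. The remaining bounds follow.

\step{Proof of (c).}
Delete $z$ and its links from $G_0$. Make every chain vertex a gate, where the links between $w_{2t-1}$ and $w_{2t}$ are light and all other links are heavy. For each row $\rho$, add $\ell$ more pendants of color $i(\rho)$ at its hub. Deleting the hubs leaves a forest.

Given a solution $y$, assign the links as before. Each gate takes all or none of its links, and all loads of the hub of $B$ lie in $\{K_B,K_B+\ell\}$. So the matching is $\ell$-fair.

Conversely, consider an $\ell$-fair matching. Comparing color $i(\rho)$ with color $c$ shows that the hub of $\rho$ takes at most $\beta_\rho$ links of color $i(\rho)$. Put $y_p=0$ if all negative links of chain $p$ are taken by hubs, and $y_p=1$ otherwise.

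Suppose that $y_p=1$, say $w_{2t-1}$ takes its negative link. By~\eqref{eq:gate} it takes its light link. Then $w_{2t}$ misses its light link and so takes no link at all. If $t<r$, then $w_{2t+1}$ takes a heavy link, and the argument repeats. Positive links come after negative ones, so all positive links of the chain are taken by hubs.

For either value of $y_p$, chain $p$ therefore supplies the hub of $\rho$ with at least $A_{\rho p}y_p+\max\{0,-A_{\rho p}\}$ links of color $i(\rho)$. Summing over $p$ gives $(Ay)_\rho+N_\rho\le\beta_\rho$, that is, $Ay\le b$. The entries of $Ay-b$ sum to zero, so $Ay=b$.
\end{proof}

\begin{theorem}\label{thm:w1}
For all fixed $c\ge3$ and $\ell\ge0$, \fm{\ell} with $c$ colors and $\Delta_U\le2$ is W[1]-hard with respect to $(\fvn,\pw)$.
\end{theorem}

\begin{proof}
We reduce from \textsc{Multicolored Clique}, which is W[1]-hard with respect to the number $\kappa$ of vertex classes~\cite{Cygan}. Number the vertices within each class. Let $E_{ab}$ be the set of edges between classes $a$ and $b$, and let $j_a(e)$ be the number of the end of $e$ in class $a$. Take $0/1$ variables $y_{a,j}$ for the vertices and $y_e$ for these edges. For all $a\ne b$ require
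\[
\sum_jy_{a,j}=1,\qquad \sum_{e\in E_{ab}}y_e=1,\qquad \sum_{e\in E_{ab}}j_a(e)\,y_e-\sum_jj\,y_{a,j}=0 .
\]
A solution selects one vertex from each class, together with an edge joining every two selected vertices. So solutions correspond to multicolored cliques. The system has $O(\kappa^2)$ rows and polynomial weight. Make each row a block and apply Lemma~\ref{lem:encode}(a).
\end{proof}

Filling every block with $c-1$ rows gives quantitative bounds.

\begin{theorem}\label{thm:seth}
Assume SETH, and fix $c\ge3$, $k\ge2$ and $\varepsilon>0$. On instances with $c$ colors, $\fvn\le k$ and $\Delta_U\le2$, there is no algorithm with running time
\begin{enumerate}
\item[(a)] $O(n^{(c-1)(k-1)-\varepsilon})$ for \fm{0};
\item[(b)] $O(n^{(c-1)k-\varepsilon})$ for \gfm;
\item[(c)] $O(n^{(c-1)k-1-\varepsilon})$ for \fm{\ell}, for any fixed $\ell\ge1$.
\end{enumerate}
\end{theorem}

\begin{proof}
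Write the exponent as $d-\varepsilon$. Then $d\ge2$, and we may assume $\varepsilon<1$. Apply Lemma~\ref{lem:digits} to a \textsc{Subset Sum} instance, with $Q=\lceil(T+1)^{1/d}\rceil$. We obtain $(q+1)^{d-1}$ systems in $0/1$ variables, each with $d$ rows and weight $O(qQ)$. In case (c), append to each system the negative of the sum of its equations.

The rows fit into $k-1$ blocks in case (a), and into $k$ blocks in cases (b) and (c). The corresponding part of Lemma~\ref{lem:encode} gives instances with $\fvn\le k$ and $n=O(qQ)$. The supposed algorithm would solve all of them in total time $q^{O(1)}T^{1-\varepsilon/d}$. This contradicts Theorem~\ref{thm:ssseth}.
\end{proof}

\begin{theorem}\label{thm:eth}
Assume ETH, and fix $c\ge3$ and $\ell\ge0$. Then \fm{\ell} with $c$ colors and $\Delta_U\le2$ cannot be solved in time $2^{o(c^{\td})}n^{O(1)}$.
\end{theorem}

\begin{proof}
Suppose that time $2^{o(c^{\td})}n^\gamma$ suffices, where $\gamma\ge1$. Take $\delta$ and $N$ as in Theorem~\ref{thm:sseth}, and fix an integer $d>2\gamma/\delta$. Put $h=\lceil N/d\rceil+1$ and apply Lemma~\ref{lem:digits} with $Q=2^h$. We rewrite each resulting system $Ay=b$ with small columns and small depth, following~\cite{KPW,HKKLL}.

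Write $A_{jp}=\sum_{t=0}^{h-1}\alpha_{jpt}2^t$ with $\alpha_{jpt}\in\{0,1\}$. Take variables $y_{p,t}\in[0,2^t]$ for $p\in[q]$ and $t\in[0,h-1]$, subject to
\begin{align}
\textstyle\sum_{p,t}\alpha_{jpt}\,y_{p,t}&=b_j &&(j\in[d]),\label{eq:global}\\
y_{p,t}-2y_{p,t-1}&=0 &&(p\in[q],\ t\in[h-1]).\label{eq:double}
\end{align}
Equations~\eqref{eq:double} force $y_{p,t}=2^ty_{p,0}$, so the new system is equivalent to the old one. Its columns have $1$-norm at most $d+3$, and its weight is $N^{O(1)}2^{N/d}$.

Let $D=\lceil\log_ch\rceil$, and let $\nu(t)$ be the exponent of the largest power of $c$ dividing $t$. For each $p$, form a tree of depth $D$ on the triples $(p,\nu,j)$ with $0\le\nu<D$ and $0\le j<c^{D-\nu-1}$. For $\nu<D-1$, the parent of $(p,\nu,j)$ is $(p,\nu+1,\lfloor j/c\rfloor)$. Put row $(p,t)$ of~\eqref{eq:double} into the block
\[
\bigl(p,\ \nu(t),\ \lfloor t/c^{\nu(t)+1}\rfloor\bigr).
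\]
The block $(p,\nu,j)$ receives only indices $t=jc^{\nu+1}+ic^\nu$ with $i\in[c-1]$, so it has at most $c-1$ rows.

Within~\eqref{eq:double}, the variable $y_{p,t}$ occurs only in rows $(p,t)$ and $(p,t+1)$. Suppose both rows exist. One of $\nu(t)$ and $\nu(t+1)$ is zero; call the other $\nu$. Since $c^{\nu+1}$ does not divide $t+1$, we have $\lfloor t/c^{\nu+1}\rfloor=\lfloor(t+1)/c^{\nu+1}\rfloor$. So the two blocks are equal, or one is an ancestor of the other.

Make each row of~\eqref{eq:global} a block, and place these $d$ blocks on a path above all the trees. Discard empty blocks, keeping the ancestor relation. The resulting block system has depth at most $D+d$.

Lemma~\ref{lem:encode}(a) gives an instance with $\td\le D+3d+8$ and $n=N^{O(1)}2^{N/d}$. As $c$ and $d$ are constants and $c^D<ch$, we have $c^{\td}=O(N)$. All $(q+1)^{d-1}$ instances can thus be solved in time $N^{O(1)}2^{o(N)}2^{\gamma N/d}=O(2^{\delta N})$, a contradiction.
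\end{proof}

In the last reduction of this section, neither $c$ nor $\Delta_U$ is bounded.

\begin{theorem}\label{thm:kernel}
For every fixed $\ell\ge0$, \fm{\ell} has no polynomial kernel with respect to $|V|$, or with respect to $\vc$, unless $\mathrm{NP}\subseteq\mathrm{coNP}/\mathrm{poly}$.
\end{theorem}

\begin{proof}
Under the same assumption, the NP-complete problem \textsc{Hitting Set} has no polynomial kernel with respect to the size of the universe~\cite{DLS}. Since $\vc\le|V|$, it suffices to give a polynomial reduction in which $V$ is the universe. Let $\mathcal F$ be a family of at least two nonempty subsets of $V$, and let $t\in[|V|]$ be the budget. For each $S\in\mathcal F$ create a color with $t$ vertices. One of them, $u_S$, has neighborhood $S$, and the others have neighborhood $V$.

Let $X$ be a hitting set, enlarged to size exactly $t$. Match each color class bijectively to $X$, sending $u_S$ into $S\cap X$. This matching is $0$-fair. Conversely, in a $0$-fair matching every vertex that takes anything takes a vertex of each color. There are thus at most $t$ such vertices. One of them takes $u_S$ and so lies in $S$. Hence they form a hitting set.

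The color classes have equal sizes, so Lemma~\ref{lem:sink}(a) and (b) transfer the reduction to every $\ell$ without changing $V$.
\end{proof}

\section{Polynomial, XP and FPT Results}

We first complete the proof of Theorem~\ref{thm:main}. We then give the algorithms that correspond to Theorems~\ref{thm:seth} and~\ref{thm:eth}, and finally treat vertex integrity.

\begin{theorem}\label{thm:poly}
\gfm\ is polynomial under each one of the conditions $\fvn=0$, $\td\le2$, $\pw\le1$, $\tw\le1$ and $\Delta_U\le1$. Moreover, \fm{0} is polynomial under each one of the conditions $\fvn\le1$, $\td\le3$ and $\pw\le2$.
\end{theorem}

\begin{proof}
Under any of the first four conditions $G$ is a forest, and~\cite[Theorem~5]{JS} applies. If $\Delta_U\le1$, there is only one matching to check. It remains to treat \fm{0}.

\step{Case 1. $\fvn\le1$.}
Let $G-z$ be a forest. If $z\in U$, try each edge at $z$ and delete the others. This leaves a forest. If $z\in V$, reject unless all color classes have the same size, which is necessary for a $0$-fair matching. Lemma~\ref{lem:sink}(a) and (c) then give an equivalent instance of \gfm\ on a forest.

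\step{Case 2. $\td\le3$.}
Components can be solved separately. Each becomes a forest after deleting the root of its elimination tree, so Case~1 applies.

\step{Case 3. $\pw\le2$.}
The problem is polynomial for two colors~\cite{BK}, so let $c\ge3$. A vertex of $V$ of degree at most two must then take nothing. Delete all such vertices, and reject if a vertex of $U$ becomes isolated.

Compute a path decomposition of width at most two~\cite{BodKl}. We may assume that all bags have three vertices and that consecutive bags share two. View it as a sequence of steps acting on a \emph{current pair} of vertices. Each step adds a new vertex and then drops one of the three for good. Add four isolated vertices to $V$, and use them as the first and the last pair. Call a step a \emph{visit} if it drops the vertex just added, and a \emph{swap} otherwise. The last step is a swap. A visited vertex has all its neighbors in the current pair, so it has degree at most two and lies in $U$.

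At any time, a \emph{partial solution} is a set of edges, each with a dropped end, with the following properties: no vertex of $U$ is matched twice, every dropped vertex of $U$ is matched, and every dropped vertex of $V$ is $0$-fair. Its \emph{signature} has one entry for each current vertex. For a vertex of $U$, the entry says whether it is matched. For a vertex of $V$, it is the load vector modulo $\Z\one$. Partial solutions with the same signature have the same extensions. Counting the matched vertices of each color gives
\begin{equation}\label{eq:conserve}
\sum_{v\in V\text{ current}}\bigl(m_1(v),\dots,m_c(v)\bigr)\ \equiv\ \sum_{u\in U\text{ matched}}\mathbf e_{\col(u)}\pmod{\Z\one},
\end{equation}
where $\mathbf e_i$ is the $i$-th unit vector. The right side depends only on the entries of the current vertices in $U$.

Immediately after a swap, the new vertex has at most one dropped neighbor, so its entry has at most two values. The entry of the other current vertex has at most two values if that vertex is in $U$, and is determined by~\eqref{eq:conserve} if it is in $V$. So there are at most four signatures at such a time.

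It remains to pass from a signature, at the start or just after a swap, to those reachable just after the next swap. Let $\{a,b\}$ be the current pair, and suppose that the next swap adds $b'$ and drops $a$. Try all choices for the edges $ab$ and $ab'$, where present. A vertex visited in between has a choice only if it is adjacent to both $a$ and $b$. If there is no such vertex, we check the outcome directly. Otherwise $a,b\in V$. As the choices of the visited vertices vary, the final loads $m_i(a)$ range independently over $c$ integer intervals. The vertex $a$ can be made $0$-fair if and only if these intervals share a point. By~\eqref{eq:conserve}, the resulting entry of $b$ does not depend on how this is done.

Each transition therefore takes polynomial time. We accept if some signature remains after the last step.
\end{proof}

\begin{theorem}\label{thm:xp}
Fix $c\ge3$ and $k\ge2$. On instances with $c$ colors and $\fvn\le k$, \gfm\ can be solved in time $\tilde O(n^{(c-1)k+1})$, and \fm{0} in time $\tilde O(n^{(c-1)(k-1)+1})$.
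\end{theorem}

\begin{proof}
The graph has $O(n)$ edges, so exhaustive search finds a feedback vertex set of size at most $k$ in time $O(n^{k+1})$. This is within both bounds, because $k\le(c-1)(k-1)$. Let $S$ be the part of this set in $V$, and let $s=|S|$. For each of its vertices in $U$, guess the matching edge and delete the other edges. There are at most $n^{k-s}$ guesses, and after each of them $G-S$ is a forest. Root its trees.

Put $d=(c-1)s$, with one coordinate for each pair $(v,i)\in S\times[c-1]$. The \emph{imbalance} of an edge set is the vector of the differences $m_i(v)-m_c(v)$. It is additive, lies in $[-n,n]^d$, and determines whether the vertices of $S$ are fair. The sumset of two subsets of this box can be computed in time $\tilde O(n^d)$ by fast polynomial multiplication.

For a forest vertex $x$ and $\delta\in\{0,1\}$, consider the sets of edges incident with the subtree of $x$ that satisfy the matching and fairness conditions at all vertices of that subtree, and that contain the parent edge of $x$ exactly when $\delta=1$. Let $Z_x^\delta$ be the set of their imbalances. We compute these sets from the leaves upward.

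\step{Case 1. $x\in U$.}
Start with $P=\{0\}$, and let $P'$ be the set of imbalances of the single edges from $x$ to $S$. These sets represent the choices in which $x$ is so far unmatched and matched, respectively. For each child $v$, replace $(P,P')$ by
\[
\bigl(P+Z_v^0,\ \ (P'+Z_v^0)\cup(P+Z_v^1)\bigr).
\]
At the end, $Z_x^1=P$ and $Z_x^0=P'$.

\step{Case 2. $x\in V$.}
Let $x$ have $t_i$ children of color $i$. Compute the sumset of the sets $(Z_u^0\times\{0\})\cup(Z_u^1\times\{1\})$ over these children $u$. Along a balanced binary tree this takes time $\tilde O(n^d(t_i+1))$. The slice $P_{i,j}$ with last coordinate $j$ describes the choices in which $x$ takes exactly $j$ children of color $i$. Let $\delta_i=\delta$ if $x$ has a parent of color $i$, and $\delta_i=0$ otherwise. Then
\[
Z_x^\delta=\bigcup_{a=0}^{\deg(x)}\ \sum_{i=1}^c\ \ \bigcup_{j:\ a\le j+\delta_i\le a+L(x)}P_{i,j}.
\]
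With prefix counts over $j$, each inner union takes time $\tilde O(n^d)$.

\smallskip
In both cases the time spent at $x$ is $\tilde O(n^d(\deg(x)+1))$. Finally, add the sets $Z_x^0$ over all roots $x$, and look for a vector that makes every vertex of $S$ fair. The total time is $\tilde O(n^{k-s+(c-1)s+1})$, which gives the first bound.

For \fm{0}, reject unless the color classes have equal sizes. If $s\ge1$, Lemma~\ref{lem:sink}(a) lets us omit the coordinates of one vertex of $S$. The exponent becomes $k-s+(c-1)(s-1)+1\le(c-1)(k-1)+1$. If $s=0$, the exponent is $k+1$, which is also within the bound.
\end{proof}

The next proof follows the augmentation method of~\cite{EHK,EHKKLO}. We give the details because the base $c$ depends on having only $c-1$ rows per vertex.

\begin{theorem}\label{thm:td}
\gfm\ can be solved in time $2^{O(\td\cdot c^{\td+1}\log c)}n^{O(1)}$.
\end{theorem}

\begin{proof}
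We may assume $L(v)\le n$ for all $v$. Take integer variables $e_{uv}\in[0,1]$ for $uv\in E$, and $s_{v,i}\in[0,L(v)]$ and $t_{v,i}\ge0$ for $v\in V$ and $i\in[c]$. Abbreviate $\mu_{v,i}=\sum_{u\in U_i\cap N(v)}e_{uv}-s_{v,i}-t_{v,i}$. Minimize $\sum_{v,i}t_{v,i}$ subject to
\[
\sum_{v\in N(u)}e_{uv}=1\quad(u\in U),\qquad \mu_{v,i}-\mu_{v,c}=0\quad(v\in V,\ i\in[c-1]).
\]
The optimum is zero if and only if a fair matching exists. Any matching, with $s_{v,i}=0$ and $t_{v,i}=m_i(v)$, gives a feasible point of cost $|U|$.

The constraint matrix $A$ has entries in $\{-1,0,1\}$, and each vertex owns at most $c-1$ rows. Compute an optimal elimination forest in time $2^{O(\td^2)}n$~\cite{RRSS}. Assign the column $e_{uv}$ to the deeper of $u$ and $v$, and the columns $s_{v,i}$ and $t_{v,i}$ to $v$. A column assigned to $x$ is nonzero only in rows of $x$ and its ancestors. Let $A^x$ be the submatrix formed by the rows and columns of the subtree of $x$. A sum of vectors is \emph{conformal} if all its terms lie in one closed orthant.

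Put $g_0=1$ and $g_h=(2cg_{h-1})^c$. We claim that, if the subtree of $x$ has depth at most $h$, then every integer vector in $\ker A^x$ is a conformal sum of integer vectors in $\ker A^x$ of $1$-norm at most $g_h$.

To see this, decompose the restriction of the vector to each child subtree by induction. Split its restriction to the columns of $x$ into signed unit vectors. Every piece has $1$-norm at most $g_{h-1}$ and is annihilated by the rows of the proper descendants of $x$. The images of the pieces under the rows of $x$ are integer vectors of dimension at most $c-1$ and maximum norm at most $g_{h-1}$, and they sum to zero.

By the Steinitz lemma~\cite{GS}, any zero-sum family of such vectors can be ordered so that all partial sums have maximum norm at most $(c-1)g_{h-1}$. If the family has more than $(2cg_{h-1})^{c-1}$ members, two nonempty partial sums coincide, and the family splits into two smaller zero-sum families. So the pieces can be partitioned into zero-sum groups of at most that size. The sums of the groups prove the claim.

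Since $(2c)^2g_h\le((2c)^2g_{h-1})^c$, we have $g_{\td}\le g:=(2c)^{2c^{\td}}$. Let $y$ be feasible but not optimal, and let $y^*$ be optimal. Decompose $y^*-y$ by the claim. Some term $p$ has negative cost, and $y+p$ is feasible by conformality. So there is an improving step with $\|p\|_1\le g$.

We find an improving step by dynamic programming. At a vertex $x$, combine its columns and the tables of its children one at a time. For each column, allow the changes in $[-g,g]$ that respect its bounds. For every vector of partial row sums on the rows of $x$ and its ancestors, with entries in $[-g,g]$, keep a cheapest choice. At the end, keep only the choices that vanish on the rows of $x$. Every choice kept at a root is a feasible step. All partial row sums of $p$ lie in $[-g,g]$, so the best choices at the roots together cost no more than $p$.

Each table has at most $(2g+1)^{(c-1)\td}$ entries, and at most $|U|$ improvements are needed. The total time is $g^{O(c\cdot\td)}n^{O(1)}$, as required.
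\end{proof}

\begin{theorem}\label{thm:vi}
\gfm\ is FPT with respect to vertex integrity.
\end{theorem}

\begin{proof}
Call $v\in V$ \emph{full} if it has a neighbor of every color, and let $f$ be the number of full vertices. A vertex that is not full always has minimum load zero. Take an integer variable $x_v$ for each full vertex, put $x_v=0$ for the other vertices of $V$, and take real variables $e_{uv}\ge0$ for the edges. Require
\[
\sum_{v\in N(u)}e_{uv}=1\quad(u\in U),\qquad x_v\le\sum_{u\in U_i\cap N(v)}e_{uv}\le x_v+L(v)\quad(v\in V,\ i\in[c]).
\]
A fair matching gives a solution with $x_v=\min_im_i(v)$. Conversely, fix the integers $x_v$ of a solution. The remaining constraints are integral degree bounds in a bipartite graph with sides $U$ and $V\times[c]$. By total unimodularity they have an integral solution, which is a fair matching. Lenstra's algorithm for mixed integer programs~\cite{Lenstra} therefore solves the problem in FPT time with respect to $f$.

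Let $S$ attain the vertex integrity. Every vertex outside $S$ has degree less than $\vi$. So if $c>\vi$, all full vertices lie in $S$. Hence $\min\{c,f\}\le\vi$. If $f\le c$, use the program above. Otherwise $c\le\vi$ and $\td\le\vi$, and Theorem~\ref{thm:td} applies.
\end{proof}

\section{Concluding Remark}

For every common threshold, Theorem~\ref{thm:main} locates the exact values of $\fvn$, $\td$, $\pw$, $\tw$ and $\Delta_U$ at which the problem becomes NP-complete. The only question from the last section of~\cite{JS} not treated above concerns clique-width $\cw$ together with $\Delta_V$, and its answer follows from known results. A graph without a $K_{t,t}$ subgraph, $t\ge2$, has $\tw<3(t-1)\cw$~\cite{GW}. Taking $t=\Delta_V+1$ and applying the algorithm for $(\tw,\Delta_V)$ of~\cite[Theorem~6]{JS} shows that this case is FPT. We leave the following questions open.
\begin{itemize}
\item The exponents in Theorems~\ref{thm:seth} and~\ref{thm:xp} differ by one for $\ell=0$ and for vertex-dependent thresholds, and by two for a common threshold $\ell\ge1$. What are their exact values?
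\item What is the optimal exponent of $n$ for a fixed number of colors and fixed treewidth?
\item Is there an analogue of Theorem~\ref{thm:main} for the margin-of-victory measure?
\end{itemize}

\end{document}
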